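\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\thesection}{\Roman{section}}
\def\rT{{\rm T}} \def\rd{{\rm d}} \def\re{{\rm e}} \def\Tr{{\rm Tr}}
\def\Re{{\rm Re}} \def\Im{{\rm Im}} \def\mR{{\mathbb R}}
\def\bE{{\bf E}} \def\bM{{\bf M}} \def\bP{{\bf P}} \def\var{{\bf var}}
\def\cA{{\mathcal A}} \def\cE{{\mathcal E}} \def\cG{{\mathcal G}}
\def\cP{{\mathcal P}} \def\cS{{\mathcal S}} \def\cT{{\mathcal T}}
\def\cW{{\mathcal W}} \def\fC{{\mathfrak C}}
\def\veps{\varepsilon} \def\wt{\widetilde}

\title{\Large\bf Optimal 2/5 Power Law for Steady-State\\ Single-Mode Number Squeezing in Quadratically Stable\\ Quasilinear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the photon-number fluctuations of a bosonic mode can be suppressed by Markovian dynamics with closed moment equations. The systems have finitely many modes and polynomial Hamiltonian and coupling operators, and their generator does not raise the degree of linear or quadratic observables. This covers the quasilinear quantum stochastic systems of Vladimirov and Petersen. Suppose such a system either starts from a state with a nonnegative Wigner function, or is quadratically stable and in an invariant state. We prove that every mode with a sufficiently large mean photon number $\nu$ has number variance at least $c\nu^{2/5}$. Neither $c>0$ nor the threshold for $\nu$ depends on the number of modes, the coefficients or time. The exponent is attained by the invariant state of an explicit one-mode quasilinear system whose moments of all orders are exponentially stable. Quasilinear dynamics therefore improves the Gaussian exponent $2/3$ to exactly $2/5$. The proof combines a stochastic representation of the quantum characteristic function with a uniform estimate for oscillatory integrals.
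\end{abstract}

\section{INTRODUCTION}

Linear quantum stochastic differential equations (QSDEs) \cite{P} are convenient models of open bosonic systems because their moments obey finite systems of linear ODEs. Their drawback as sources of quantum states is that they keep Gaussian states Gaussian. Vladimirov and Petersen \cite{VP} showed that the moment equations remain closed for suitably constrained quadratic coupling operators, provided a cubic Hamiltonian cancels the nonlinear drift. They proposed the resulting \emph{quasilinear} systems as generators of non-Gaussian states. Related closed hierarchies are studied in \cite{BZ,IT,Z}. A standard test for a source of nonclassical light is the photon-number variance which it can reach at a large mean photon number $\nu$. This variance is $\nu$ for coherent states and at best of order $\nu^{2/3}$ for Gaussian states \cite{BS}; the boundary for mixtures of Gaussian states is obtained in \cite{RRF}. A Kerr nonlinearity gives order $\nu^{1/3}$ \cite{KY}. When closedness of the moments is not required, linear-and-quadratic coupling can stabilize states close to displaced number states \cite{BH}. To our knowledge, neither a lower bound nor an improvement of the Gaussian exponent has been published for quasilinear systems.

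In the present paper, we show that the optimal exponent for these systems is $2/5$. The lower bound (Theorem~\ref{th:low}) holds for any single mode, with $\nu$ large, of any polynomial system with closed first and second moment equations. It applies at all times if the initial Wigner function is nonnegative, and to invariant states if the system is quadratically stable. The number and energy of auxiliary modes are unrestricted. Under the same assumptions, the fidelity of a mode with the $k$-photon state is bounded by a constant times a negative power of $k$. The matching example (Theorem~\ref{th:up}) has one mode and steady-state variance below $0.65\nu^{2/5}$ for large $\nu$. We do not determine the best constant in front of $\nu^{2/5}$.

The argument uses the evolution of quantum characteristic functions, which was developed for general QSDEs in \cite{V}. We show that closedness of the moments reduces it to a Feynman--Kac formula whose random phase is an odd polynomial of degree at most three. A narrow photon-number distribution requires a phase with a term of degree five. The main work is to prove that no averaging of cubic phases can supply this term. The example reverses the observation of Gottesman, Kitaev and Preskill \cite{GKP} that a short arc of a number state resembles a cubic phase state, and it uses a coupling operator of the type found in \cite{BH}.

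\section{SYSTEMS WITH CLOSED MOMENT DYNAMICS}

Let $X:=(X_k)_{1\le k\le n}$ consist of the positions and momenta of $n/2$ modes, acting on the Schwartz functions in $L^2(\mR^{n/2})$. Thus $[X,X^\rT]=i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. Denote by $\cP_r$ the space of polynomials in $X$ of degree at most $r$. A polynomial is identified with its Weyl symbol \cite{F}. The symbol of a product is the product of the symbols plus terms in which both factors are differentiated.

A \emph{system} is specified by polynomials $H=H^\dagger$ and $L_1,\ldots,L_m$ of arbitrary degrees through the generator
\begin{equation}\label{G}
\cG(\xi):=i[H,\xi]+\sum_{j=1}^m\Big(L_j^\dagger\xi L_j-\tfrac12L_j^\dagger L_j\xi-\tfrac12\xi L_j^\dagger L_j\Big).
\end{equation}
The formulation of \cite{VP}, with a vector $h$ of self-adjoint coupling operators and an Ito matrix $\Omega$, corresponds to $L=\sqrt\Omega\,h$. We call the system \emph{moment-closed} if
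\begin{equation}\label{closed}
\cG(\cP_1)\subset\cP_1,\qquad \cG(\cP_2)\subset\cP_2.
\end{equation}
It is \emph{quasilinear} if all $L_j$ belong to $\cP_2$ and the drift $\cG(X)$ is affine in $X$. By induction, the identity
\begin{equation}\label{prod}
\cG(\xi\eta)=\cG(\xi)\eta+\xi\cG(\eta)+\sum_{j=1}^m[L_j^\dagger,\xi][\eta,L_j]
\end{equation}
shows that a quasilinear system satisfies $\cG(\cP_r)\subset\cP_r$ for all $r$. The following lemma gives the converse and computes the generator on the Weyl operators $\cW_u:=\re^{iu^\rT X}$, where $u\in\mR^n$.

\begin{lem}\label{lem:weyl}
A moment-closed system is quasilinear, with $H\in\cP_3$. Moreover, there are $A_0,\ldots,A_{2m}\in\mR^{n\times n}$, $b_0,\ldots,b_{2m}\in\mR^n$ and a real cubic form $C$ such that $\cG(\cW_u)=\cW_{u/2}K_u\cW_{u/2}$, where
\begin{equation}\label{Ku}
K_u=iu^\rT(A_0X+b_0)+iC(u)-\frac12\sum_{k=1}^{2m}\big(u^\rT(A_kX+b_k)\big)^2 .
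\end{equation}
\end{lem}

\begin{proof}
By (\ref{closed}) and (\ref{prod}), $\sum_j[X_k,L_j]^\dagger[X_k,L_j]\in\cP_2$ for every $k$. The leading part of its symbol is a sum of squared moduli, in which nothing cancels. Hence $[X_k,L_j]\in\cP_1$, and $L_j\in\cP_2$ because $\det\Theta\ne0$.

Put $y:=\Theta u/2$ and $f^\pm:=f(X\pm y)$ for a polynomial $f$. The relations $f\cW_{u/2}=\cW_{u/2}f^-$ and $\cW_{u/2}f=f^+\cW_{u/2}$ give $\cG(\cW_u)=\cW_{u/2}K_u\cW_{u/2}$ with
\begin{equation}\label{split}
K_u=iO-\frac12\sum_j(L_j^+-L_j^-)^\dagger(L_j^+-L_j^-),
\qquad
O:=H^--H^++\sum_j\Im\big((L_j^-)^\dagger L_j^+\big).
\end{equation}
The symbol $O(x,y)$ is a real polynomial which is odd in $y$. Differentiation at $u=0$ shows that its part linear in $y$ is $u^\rT(A_0x+b_0)$, where $\cG(X)=A_0X+b_0$. Therefore, for $d\ge3$, the component $O_d$ of total degree $d$ in $(x,y)$ has no part linear in $y$. In particular, $O_3$ is a cubic form in $y$ alone, which we denote by $C(u)$.

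Let $H_d$ be the homogeneous components of the symbol of $H$. For $d\ge5$, the part of $O_d$ linear in $y$ is $-2y^\rT\nabla H_d(x)$, so that $H_d=0$ and $O_d=0$. To treat $d=4$, write $L_j=Y_j+iZ_j$ with real symbols $Y_j,Z_j$, and denote their homogeneous quadratic parts by $\wt Y_j,\wt Z_j$. Then
\[
O_4=H_4(x-y)-H_4(x+y)+\Gamma(x-y,x+y),\qquad
\Gamma(x,x'):=\sum_j\big(\wt Y_j(x)\wt Z_j(x')-\wt Z_j(x)\wt Y_j(x')\big).
\]
For $y=tx$, the last term vanishes and the coefficient of $t$ is $-8H_4(x)$. Thus $H_4=0$. The polynomial $O_4=\Gamma(x-y,x+y)$ then has bidegree $(1,3)$ in $(x,y)$. It is also unchanged when $x$ and $y$ are interchanged, so it is zero. This proves that $O=u^\rT(A_0X+b_0)+C(u)$ and $\Gamma=0$.

In terms of Hessian matrices, $\Gamma=0$ means that $\sum_jY_j''\otimes Z_j''=\sum_jZ_j''\otimes Y_j''$. Hence $\sum_jY_j''\Theta Z_j''=\sum_jZ_j''\Theta Y_j''$, so this matrix is antisymmetric, and
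\[
\sum_j[Y_j^+-Y_j^-,\,Z_j^+-Z_j^-]=4i\,y^\rT\sum_jY_j''\Theta Z_j''\,y=0.
\]
The sum in the formula (\ref{split}) for $K_u$ therefore equals $\sum_j\big((Y_j^+-Y_j^-)^2+(Z_j^+-Z_j^-)^2\big)$. Each of these $2m$ differences is real, linear in $u$ and affine in $X$, which gives (\ref{Ku}).
\end{proof}

The system is \emph{quadratically stable} if all eigenvalues of the operator
\begin{equation}\label{stab}
\Sigma\mapsto A_0\Sigma+\Sigma A_0^\rT+\sum_{k=1}^{2m}A_k\Sigma A_k^\rT
\end{equation}
on real symmetric matrices have negative real parts. This is the condition of \cite[Section IX]{VP}. In the next section, Lemma~\ref{lem:weyl} is used to solve the master equation.

\section{MIXTURES OF CUBIC EXPONENTIALS}

Let $\cS$ be the Schwartz space on $\mR^n$. The operators $\xi=\int f(u)\cW_u\rd u$ with $f\in\cS$ are exactly those with Schwartz kernels \cite{F}, and $\cG$ maps this class into itself. A \emph{trajectory} is a trace-norm continuous family of density operators $\rho_t$, $t\ge0$, such that
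\begin{equation}\label{master}
\frac{\rd}{\rd t}\Tr(\rho_t\xi)=\Tr(\rho_t\cG(\xi))
\end{equation}
for all these $\xi$. An \emph{invariant state} is a constant trajectory. This weak form of the master equation is the only property of the evolution that we use, and it presupposes no finite moments. The lower bound will apply to every solution, so no general existence theorem is needed.

The quantum characteristic function (QCF) of a state $\rho$ is $\chi(u):=\bE\cW_u$, where $\bE\xi:=\Tr(\rho\xi)$. Classical expectations are denoted by $\bM$. Let $\fC$ be the class of states whose QCF is the pointwise limit of a sequence of functions of the form
\begin{equation}\label{mix}
u\mapsto\bM\re^{i\varphi(u)},
\end{equation}
where $\varphi$ is a random real \emph{odd} polynomial of degree at most three. The class is convex. It contains all states with nonnegative Wigner functions, for which $\varphi$ is linear. It also contains the cubic phase states, whose Wigner functions involve the Airy function and take negative values \cite{BH}.

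Let $w_1,\ldots,w_{2m}$ be independent standard Wiener processes. For a moment-closed system, define a random matrix $S_t$ and a random odd polynomial $\varphi_t$ of degree at most three by
\begin{align*}
\rd S_t&=A_0^\rT S_t\rd t+\sum_{k=1}^{2m}A_k^\rT S_t\rd w_k,& S_0&=I_n,\\
\rd\varphi_t(u)&=\big(b_0^\rT S_tu+C(S_tu)\big)\rd t+\sum_{k=1}^{2m}b_k^\rT S_tu\,\rd w_k,&\varphi_0&=0.
\end{align*}

\begin{thm}\label{th:FK}
Along every trajectory of a moment-closed system, the QCF satisfies
\begin{equation}\label{FK}
\chi_t(u)=\bM\big(\re^{i\varphi_t(u)}\chi_0(S_tu)\big).
\end{equation}
If $\rho_0\in\fC$, then $\rho_t\in\fC$ for all $t\ge0$. If the system is quadratically stable, then every invariant state belongs to $\fC$.
\end{thm}

\begin{proof}
Differentiating $\cW_{u/2}\cW_{sa}\cW_{u/2}=\cW_{u+sa}$ in $s$ gives $\cW_{u/2}(ia^\rT X)^j\cW_{u/2}=(a^\rT\partial_u)^j\cW_u$ for a fixed vector $a$. By Lemma~\ref{lem:weyl}, $\cG(\cW_u)=\cA\cW_u$ on Schwartz vectors, where $\cA$ acts on functions of $u$ as
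\[
\cA f:=u^\rT A_0\nabla f+i(b_0^\rT u+C(u))f
+\frac12\sum_{k=1}^{2m}\Big(u^\rT A_kf''A_k^\rT u+2i(b_k^\rT u)u^\rT A_k\nabla f-(b_k^\rT u)^2f\Big).
\]
Let a star denote transposition for the bilinear pairing $\langle f,g\rangle:=\int fg\,\rd u$. Then (\ref{master}) reads $\frac{\rd}{\rd t}\langle\chi_t,f\rangle=\langle\chi_t,\cA^*f\rangle$ for $f\in\cS$.

Put $\cT_tf(u):=\bM(\re^{i\varphi_t(u)}f(S_tu))$. The classical Ito formula gives $\cT_tf=f+\int_0^t\cT_s\cA f\,\rd s$ for $f\in\cS$. Transposing, we find that
\[
f_t(u):=\cT_t^*f(u)=\bM\big(|\det S_t|^{-1}\re^{i\varphi_t(S_t^{-1}u)}f(S_t^{-1}u)\big)
\]
satisfies $f_t=f+\int_0^t\cA^*f_s\rd s$. Both $S_t$ and $S_t^{-1}$ solve linear SDEs. Their moments of all orders, and those of the coefficients of $\varphi_t$, are thus locally bounded in $t$. Hence $f_t$ is locally bounded in $\cS$ and, by the integral equation, continuously differentiable in $\cS$. It follows that $s\mapsto\langle\chi_s,f_{t-s}\rangle$ has zero derivative. Therefore $\langle\chi_t,f\rangle=\langle\cT_t\chi_0,f\rangle$, which proves (\ref{FK}).

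If $\chi_0$ is replaced in (\ref{FK}) by (\ref{mix}), with $\varphi$ independent of the Wiener processes, the result has the form (\ref{mix}) with the polynomial $\varphi_t(u)+\varphi(S_tu)$. Dominated convergence now gives the invariance of $\fC$.

Finally, $\bM(S_tS_t^\rT)$ evolves under the adjoint of (\ref{stab}), so quadratic stability implies $S_t\to0$ in mean square. The QCF of an invariant state then satisfies $|\chi(u)-\bM\re^{i\varphi_t(u)}|\le\bM|\chi(S_tu)-1|\to0$ as $t\to\infty$.
\end{proof}

By a \emph{mode} of the system we mean any pair $q,p$ of real affine functions of $X$ with $[q,p]=i$. Its QCF is a restriction of $\chi$ to a plane, multiplied by a linear phase. Hence every mode of a state in $\fC$ has its reduced state in $\fC$. This removes the dimension $n$ from the problem, and what remains is an estimate for polynomials in two variables.

\section{AN OSCILLATORY INTEGRAL ESTIMATE}

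Let $\ell(\theta)$ and $\gamma(\theta)$ be the values of an arbitrary real linear form and an arbitrary real cubic form at $(\cos\theta,\sin\theta)$. For $0\le\omega\le10^{-4}$ and $0<\kappa\le10^{-4}$, define
\begin{equation}\label{Phi}
\Phi(r,\theta):=\alpha(\theta)r+\beta(\theta)r^3+\kappa r^5,\qquad\alpha:=\ell-1,\quad\beta:=\gamma+\omega,
\end{equation}
where $r\in I:=[1/2,4]$ and $0\le\theta<2\pi$. Since $\gamma$ has only first and third harmonics,
\begin{equation}\label{ode}
\alpha''+\alpha=-1,\qquad\beta''''+10\beta''+9\beta=9\omega.
\end{equation}
With $z:=r^2\in J:=[1/4,16]$, we have
\[
\partial_r\Phi=P(z):=\alpha+3\beta z+5\kappa z^2,\qquad\partial_\theta\Phi=r(\alpha'+\beta'z).
\]
In this section, $\lesssim$ and $O(\cdot)$ involve absolute constants only, and $|E|$ is the length of a set $E$.

All sets of pairs $(r,\theta)$ used below belong to finitely many semialgebraic families in $(r,\cos\theta,\sin\theta)$, with coefficients and thresholds as parameters. Their sections in $r$ or $\theta$ thus consist of $O(1)$ intervals and points \cite{DM}. This has two consequences for the functions $f$ to which we apply them. First, a section on which $|f|\le t$ and $|f'|\ge s$ has length $O(t/s)$. Second, by van der Corput's lemma \cite[Ch.~VIII]{S}, the integral of $\re^{if}$ over a section on which $|f^{(j)}|\ge s$ is $O(s^{-1/j})$ for $j=1,2,3$. For $j=1$, one first subdivides according to the sign of $f''$.

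For $M>0$ and $0<\eta\le1$, introduce the sets
\begin{align*}
E_M&:=\{\theta:\ M\le|\alpha|+|\beta|+\kappa<2M\},\\
B_{M,\eta}&:=\{\theta\in E_M:\ |P(z)|\le\eta M\ \text{and}\ |\alpha'+\beta'z|\le\eta\sqrt M\ \text{for some}\ z\in J\}.
\end{align*}
If $M\le1/4$, then $|\alpha|\le2M$ and, by (\ref{ode}), $\alpha''\le-1/2$ on $E_M$. Hence
\begin{equation}\label{EM}
|E_M|\lesssim\sqrt M,
\end{equation}
and this is trivial for $M>1/4$. The next lemma improves (\ref{EM}) for the rays which contain an almost critical point of $\Phi$. It uses the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}: if $f,g$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $|g|\le c|f|^\mu$ for some $c,\mu>0$.

\begin{lem}\label{lem:crit}
There is an absolute constant $\delta_1>0$ such that $|B_{M,\eta}|\lesssim\eta^{\delta_1}\sqrt M$.
\end{lem}

\begin{proof}
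It suffices to bound the length $h$ of an interval $(\theta_0,\theta_0+h)\subset B_{M,\eta}$. Put
\[
a(x):=\frac{\alpha(\theta_0+hx)}M,\qquad b(x):=\frac{\beta(\theta_0+hx)}M,\qquad k:=\frac\kappa M,\qquad s:=\frac{h^2}M .
\]
These quantities satisfy
\begin{gather}
a''+h^2a=-s,\qquad b''''+10h^2b''+9h^4b=9\omega h^2s,\label{c1}\\
0\le h\le2\pi,\qquad0\le\omega\le10^{-4},\qquad k,s\ge0,\qquad h^2k\le10^{-4}s,\label{c2}\\
1\le|a(x)|+|b(x)|+k\le2\quad\text{for }0\le x\le1.\label{c3}
\end{gather}
Let $\Pi\subset\mR^{10}$ be the set of \emph{all} tuples, formed by $h,\omega,k,s$ and the six initial values for (\ref{c1}) at $x=0$, for which (\ref{c2}) and (\ref{c3}) hold.

The set $\Pi$ is closed. To see that it is bounded, differentiate (\ref{c1}) once. This gives homogeneous equations which depend only on $h$. On their solution spaces, the uniform norm on $[0,1]$ is equivalent to the norm of the initial data, uniformly over the compact range of $h$. Thus (\ref{c3}) bounds the initial data, and with them $s=-a''(0)-h^2a(0)$. Since $a,b$ are entire functions of $x$ and the parameters, the compact set $\Pi$ and the continuous function
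\[
\cE:=\max_{0\le x\le1}\ \min_{z\in J}\big(|a+3bz+5kz^2|+|a'+b'z|\big)
\]
on $\Pi$ are subanalytic \cite{DM}.

We claim that $\cE=0$ implies $s=0$. Suppose that $\cE=0$ and $s>0$. Elimination of $z$ gives
\begin{equation}\label{res}
a\,b'^2-3b\,a'b'+5k\,a'^2=0
\end{equation}
on $[0,1]$, and hence on $\mR$. Also, if $b$ is constant, then so is $a$.

If $h=0$, then $a$ is a quadratic polynomial with leading coefficient $-s/2$. Hence $b$ is a polynomial of degree $j\in\{1,2,3\}$, with leading coefficient $c\ne0$, say. The coefficient of $x^{2j}$ in (\ref{res}) is $sc^2j(6-j)/2$, plus $5ks^2$ when $j=1$. It is positive because $k\ge0$, which is a contradiction.

If $h>0$, undo the scaling with $M:=h^2/s$. This gives functions $\alpha=\ell-1$ and $\beta=\gamma+\omega$ as in (\ref{Phi}), with $0\le\kappa\le10^{-4}$. Both $\ell$ and $\gamma$ change sign under $\theta\mapsto\theta+\pi$, so (\ref{res}) splits into
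\[
\gamma'(\ell\gamma'-3\gamma\ell')=0,\qquad\gamma'^2+3\omega\ell'\gamma'-5\kappa\ell'^2=0.
\]
If $\gamma\not\equiv0$, the second identity gives $\ell\not\equiv0$, and the first makes $\gamma$ a nonzero multiple of $\ell^3$. Then $\gamma'^2$ has a sixth harmonic, which the other terms of the second identity lack. Therefore $\gamma\equiv0$. Thus $b$ and $a$ are constant, and $\ell\equiv0$. Now $\cE=0$ requires $1=3\omega z+5\kappa z^2$ for some $z\le16$, whereas the right-hand side is at most $0.1328$. This proves the claim.

The \L ojasiewicz inequality yields $s\lesssim\cE^{2\delta_1}$ on $\Pi$ for some $\delta_1>0$. For the tuple which comes from our interval, $\cE\le\eta(1+\sqrt s)\lesssim\eta$. Hence $h=\sqrt{sM}\lesssim\eta^{\delta_1}\sqrt M$.
\end{proof}

A curve of critical points would contribute a term of order at least $\Lambda^{-1/2}$ to the integral of $\re^{i\Lambda\Phi}$. Lemma~\ref{lem:crit} excludes such curves quantitatively, which leads to the following gain.

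\begin{lem}\label{lem:osc}
Let $\delta_2:=\min(1,\delta_1)/6$. For every phase (\ref{Phi}), $\Lambda\ge1/\kappa$ and $f\in C^1(I)$,
\[
\Big|\int_0^{2\pi}\!\!\int_If(r)\re^{i\Lambda\Phi(r,\theta)}\rd r\,\rd\theta\Big|\lesssim\|f\|_{C^1}\,\Lambda^{-1/2}(\Lambda\kappa)^{-\delta_2}.
\]
\end{lem}

\begin{proof}
By writing $f(r)=f(1/2)+\int_{1/2}^rf'$, we may replace $f$ with the indicator of a subinterval of $I$. The sets $E_M$ with $M=\kappa,2\kappa,4\kappa,\ldots$ partition the circle. Fix such an $M$, and put $\lambda:=\Lambda M\ge1$, $\eta:=\lambda^{-1/3}$ and $B:=B_{M,\eta}$. It suffices to show that $E_M$ contributes
\begin{equation}\label{goal}
O\big(\sqrt M\lambda^{-1/2-\delta_2}\big)=O\big(\Lambda^{-1/2}(\Lambda M)^{-\delta_2}\big),
\end{equation}
since these bounds form a geometric series.

First let $\theta\in E_M\setminus B$. Where $|\partial_r\Phi|>\eta M$, integrate in $r$ first and use (\ref{EM}). At the other points, $|\partial_\theta\Phi|\ge\eta\sqrt M/2$, and we integrate in $\theta$ first. The total is
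\[
O\Big(\frac{\sqrt M}{\Lambda\eta M}+\frac1{\Lambda\eta\sqrt M}\Big)=O\big(\sqrt M\lambda^{-2/3}\big),
\]
which satisfies (\ref{goal}).

For $\theta\in B$, define
\[
y(\theta):=\max\Big\{\eta,\ \min_{z\in J}\Big(\sqrt{|P(z)|/M}+|\partial_zP(z)|/M\Big)\Big\}.
\]
The integral in $r$ is $O((\lambda y)^{-1/2})$. Indeed, $\sum_{j=1}^3|\partial_r^j\Phi|\gtrsim M$, because the Wronskian of $1,r^2,r^4$ does not vanish on $I$. This gives the bound $O(\lambda^{-1/3})$, which settles the case $y=\eta$. If $y>\eta$, then at each $r$ either $|\partial_r\Phi|\ge y^2M/4$ or $|\partial_r^2\Phi|\ge yM/2$. The integral is then $O((\lambda y^2)^{-1}+(\lambda y)^{-1/2})$, and the second term dominates since $\lambda y^3\ge1$.

We next prove that
\begin{equation}\label{fold}
|\{\theta\in B:\ y(\theta)\le t\}|\lesssim t\sqrt M,\qquad t>0.
\end{equation}
The set is empty for $t<\eta$. In view of (\ref{EM}), we may thus assume that $\eta\le t\le t_0$, with $t_0$ a small absolute constant. For $\theta$ in this set, there is $z_0\in J$ with $|P(z_0)|\le t^2M$ and $|\partial_zP(z_0)|\le tM$. Hence
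\begin{equation}\label{ab}
3\beta=-10\kappa z_0+O(tM),\qquad\alpha=5\kappa z_0^2+O(tM).
\end{equation}
Since $\theta\in E_M$ and $t_0$ is small, this forces $\kappa\le M\le2000\kappa<1/4$. In particular, $\alpha''\le-1/2$ on $E_M$. The definition of $B$ supplies $z_1\in J$ with $|P(z_1)|\le tM$ and $\beta'=-\alpha'/z_1+O(t\sqrt M)$. Expanding $P$ about $z_0$ gives $5\kappa(z_1-z_0)^2=O(tM)$, so $z_1-z_0=O(\sqrt t)$. The discriminant $D(\theta):=9\beta^2-20\kappa\alpha$ of $P$ therefore satisfies
\begin{align*}
D&=(\partial_zP(z_0))^2-20\kappa P(z_0)=O(t^2M^2),\\
D'&=18\beta\beta'-20\kappa\alpha'=\big(40+O(\sqrt t)\big)\kappa\alpha'+O(tM^{3/2}),
\end{align*}
where (\ref{ab}) is used in the last step. Consequently, either $|D'|\ge tM^{3/2}$ or $|\alpha'|\lesssim t\sqrt M$. The first alternative, together with the bound on $D$, confines $\theta$ to a set of length $O(t\sqrt M)$. So does the second, because $|\alpha''|\ge1/2$. This proves (\ref{fold}).

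Decompose the set $\{y\le t\}$ dyadically in $y$, apply (\ref{fold}) and Lemma~\ref{lem:crit}, and take $t=\eta^{\delta_1}$. This gives
\[
\int_By^{-1/2}\rd\theta\lesssim t^{-1/2}|B|+\sqrt{tM}\lesssim\sqrt M\lambda^{-\delta_1/6}.
\]
After multiplication by $\lambda^{-1/2}$, the contribution of $B$ also satisfies (\ref{goal}).
\end{proof}

The estimate places no restriction on the sizes of $\ell$ and $\gamma$. It can therefore be averaged over any distribution in (\ref{mix}).

\section{LOWER BOUND FOR PHOTON-NUMBER FLUCTUATIONS}

The photon number of a mode $(q,p)$ is $N:=(q^2+p^2-1)/2$. We write $\bP$ and $\var$ for the probabilities and variance of its measurement. If $N$ were concentrated within $\Delta$ of a number $\nu$, the function
\[
\phi(\tau):=\bE\re^{i\tau(N-\nu)}
\]
would stay near $1$ for $\tau\ll1/\Delta$. The following lemma prevents this beyond the scale $\tau\sim\nu^{-1/5}$.

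\begin{lem}\label{lem:phi}
Suppose the state of the mode belongs to $\fC$, $\nu$ exceeds a sufficiently large absolute constant, and $0<T\le\nu^{-1/7}$. Then, for every smooth $g$ supported in $[1,3]$,
\[
\Big|\int g(t)\phi(Tt)\rd t\Big|\lesssim(\nu T^5)^{-\delta_2},
\]
where the constant depends only on bounds for $g$ and a fixed number of its derivatives.
\end{lem}

\begin{proof}
Put $R:=\sqrt{2\nu+1}$, $\Lambda:=R^2T$, $\omega:=T^2/24$ and $\kappa:=T^4/640$. For large $\nu$, the number $T$ is small and $\omega,\kappa\le10^{-4}$. The product $\Lambda\kappa$ is comparable to $\nu T^5$. Since $|\phi|\le1$, we may assume that $\Lambda\kappa\ge1$.

Mehler's formula in Weyl form (see \cite[Ch.~4, 5]{F}) states that
\[
\re^{i\tau(N+1/2)}=\frac{i}{4\pi\sin(\tau/2)}\int_{\mR^2}\re^{-\frac i4|u|^2\cot(\tau/2)}\cW_u\rd u,\qquad0<\tau<2\pi,
\]
where the matrix elements between number states converge absolutely. Put $\tau=Tt$, integrate against $g(t)\re^{-iTtR^2/2}$, and substitute $u=RTr(\cos\theta,\sin\theta)^\rT$. Taking expectations, we obtain
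\begin{equation}\label{wit}
\int g(t)\phi(Tt)\rd t=\Lambda\int_0^{2\pi}\!\!\int_0^\infty F(r)\chi(u)\,r\,\rd r\,\rd\theta,
\end{equation}
where
\[
F(r):=\int\frac{iTg(t)}{4\pi\sin(Tt/2)}\re^{-i\Lambda\psi(t,r)}\rd t,\qquad
\psi(t,r):=\frac t2+\frac{Tr^2}4\cot\frac{Tt}2 .
\]
The decay of $F$, shown next, makes the integrated formula an identity between bounded operators, and so justifies (\ref{wit}).

The amplitude and phase in $F$ extend smoothly to $T=0$, where $\psi=t/2+r^2/(2t)$. For $r\notin I$ and small $T$, we have $|\partial_t\psi|\gtrsim1+r^2$ on $[1,3]$, while the higher derivatives in $t$ are $O(1+r^2)$. Two integrations by parts give $|F(r)|\lesssim\Lambda^{-2}(1+r^2)^{-2}$.

For $r\in I$, the phase has the uniformly nondegenerate critical point $t=(2/T)\arcsin(Tr/2)$. The stationary phase formula \cite[Section 7.7]{H} gives
\[
F(r)=\Lambda^{-1/2}f(r)\re^{-i\Lambda\sigma(r)}+O(\Lambda^{-3/2}),\qquad\|f\|_{C^1(I)}\lesssim1,
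\]
with the critical value
\begin{equation}\label{sigma}
\sigma(r)=\frac1T\arcsin\frac{Tr}2+\frac r2\sqrt{1-\frac{T^2r^2}4}=r-\omega r^3-\kappa r^5+O(T^6).
\end{equation}
The remainder in (\ref{sigma}) is $O(T^6)$ in $C^1(I)$. Since $\Lambda T^6=(2\nu+1)T^7\le3$, it can be absorbed into $f$. Using $|\chi|\le1$, we find that (\ref{wit}) equals
\[
\Lambda^{1/2}\int_0^{2\pi}\!\!\int_Irf(r)\re^{-i\Lambda(r-\omega r^3-\kappa r^5)}\chi(u)\,\rd r\,\rd\theta+O(\Lambda^{-1/2}).
\]
Any real odd polynomial of degree at most three has the form $\varphi(u)=\Lambda(\ell(\theta)r+\gamma(\theta)r^3)$. If $\chi$ is replaced by $\re^{i\varphi}$, the total phase is therefore $\Lambda\Phi$, and Lemma~\ref{lem:osc} bounds the main term by $O((\Lambda\kappa)^{-\delta_2})$, uniformly in $\varphi$. This bound survives averaging over $\varphi$ and pointwise limits, so it holds for $\chi$. Finally, $\Lambda^{-1/2}\le(\Lambda\kappa)^{-\delta_2}$.
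\end{proof}

\begin{thm}\label{th:low}
There are absolute constants $c_1,c_2,\delta,\nu_0>0$ with the following property. Let $\rho\in\fC$ be a state of any finite number of modes. In particular, $\rho$ may be
\begin{enumerate}
\item[(a)] any state on a trajectory of a moment-closed system whose initial state has a nonnegative Wigner function, or
\item[(b)] an invariant state of a quadratically stable moment-closed system.
\end{enumerate}
Then the photon number $N$ of every mode satisfies
\begin{equation}\label{anti}
\bP(|N-\nu|\le\Delta)\le c_1\big(\Delta\,\nu^{-1/5}\big)^{\delta}\qquad\text{for all }\nu\ge1,\ \Delta\ge1,
\end{equation}
and
\begin{equation}\label{var}
\var(N)\ge c_2(\bE N)^{2/5}\qquad\text{if }\nu_0\le\bE N<\infty.
\end{equation}
Both bounds also hold for trace-norm limits of the reduced states of such modes.
\end{thm}

\begin{proof}
The states in (a) and (b) belong to $\fC$ by Theorem~\ref{th:FK}, and so do their one-mode reductions. By enlarging $c_1$, we may assume in (\ref{anti}) that $\nu$ is large and $\Delta\le\nu^{1/5}$.

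Fix a real even smooth function $G$, supported in $[-1,1]$, such that $\widehat G(x):=\int G(t)\re^{itx}\rd t$ is nonnegative on $\mR$ and at least $1$ on $[-1,1]$. A multiple of the convolution square of an even nonnegative bump function has these properties. Also fix a smooth $\zeta\ge0$, supported in $[1,3]$, with $\sum_T\zeta(\tau/T)=1$ for $\tau>0$, where $T$ runs over the integer powers of $2$. Then
\[
\bP(|N-\nu|\le\Delta)\le\bE\widehat G\Big(\frac{N-\nu}\Delta\Big)
=2\,\Re\sum_{T\le1/\Delta}\Delta T\int G(\Delta Tt)\zeta(t)\phi(Tt)\rd t .
\]
Each derivative of $G(\Delta Tt)\zeta(t)$ is bounded uniformly over $\Delta T\le1$. If $\Delta\ge\nu^{1/7}$, Lemma~\ref{lem:phi} applies to every term. Since $5\delta_2<1$, this gives
\[
\bP(|N-\nu|\le\Delta)\lesssim\sum_{T\le1/\Delta}\Delta T(\nu T^5)^{-\delta_2}\lesssim(\Delta^5/\nu)^{\delta_2}.
\]
If $1\le\Delta<\nu^{1/7}$, monotonicity in $\Delta$ gives the bound $O(\nu^{-2\delta_2/7})$. In both cases, (\ref{anti}) holds with $\delta:=10\delta_2/7$. This inequality passes to trace-norm limits.

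To derive (\ref{var}) when the variance is finite, take $\nu:=\bE N$ and $\Delta:=\max(1,2\sqrt{\var(N)})$. By Chebyshev's inequality, the left-hand side of (\ref{anti}) is at least $3/4$. Hence $\Delta\ge(3/(4c_1))^{1/\delta}\nu^{1/5}$. For large $\nu$, this exceeds $1$, so that $\Delta=2\sqrt{\var(N)}$ and (\ref{var}) follows.
\end{proof}

Because $\fC$ is invariant and convex, the theorem also covers finitely many switchings between moment-closed systems in case (a), as well as random choices among such protocols. The limits may be taken along systems of growing dimension. With $\nu=k\ge1$ and $\Delta=1$, the bound (\ref{anti}) shows that the reduced state $\varpi$ of the mode satisfies
\[
\langle k|\varpi|k\rangle\le c_1k^{-\delta/5}.
\]
Thus high number states cannot be approximated in this way. The variance of order $\nu^{1/3}$ from \cite{KY} is also out of reach. It remains to show that the exponent in (\ref{var}) cannot be increased.

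\section{ATTAINABILITY BY A ONE-MODE PLANT}

The example places the state along a parabola which closely follows a large circle in phase space. Let $X=(q,p)^\rT$. For a parameter $\veps>0$, put
\[
v:=\frac{3^{1/5}}4\veps^{-6/5},\qquad R:=\frac1{2\veps}+2\veps v,\qquad\wt p:=p-R+\veps(q^2-v),
\]
and take the cubic Hamiltonian and the single quadratic coupling operator
\begin{equation}\label{plant}
H:=\frac{q\wt p+\wt pq}4,\qquad L:=\frac{3q}{\sqrt{8v}}+i\sqrt{2v}\,\wt p .
\end{equation}
The constant term of $L$ can be exchanged for a linear term in $H$ without changing $\cG$, which puts the system in the form used in \cite{VP}.

\begin{thm}\label{th:up}
The system (\ref{plant}) is quasilinear, and its moment equations of all orders are exponentially stable. In particular, it is quadratically stable. It has a unique invariant state, in which $\nu:=\bE N$ depends continuously on $\veps$ and tends to infinity as $\veps\to0$. In this limit,
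\begin{equation}\label{up}
\var(N)=(c_*+o(1))\nu^{2/5},\qquad c_*:=\frac{45}{128}\Big(\frac{64}3\Big)^{1/5}=0.648\ldots
\end{equation}
\end{thm}

\begin{proof}
We have $\wt p=UpU^\dagger$, where the unitary operator $U:=\exp\big(i(Rq-\veps(q^3/3-vq))\big)$ commutes with $q$ and preserves the Schwartz space. In particular, $[q,\wt p]=i$. From (\ref{G}) and (\ref{prod}),
\begin{gather*}
\cG(q)=-q,\qquad\cG(\wt p)=-2\wt p,\qquad\cG(q\wt p+\wt pq)=-3(q\wt p+\wt pq),\\
\cG(q^2)=-2(q^2-v),\qquad\cG(\wt p^{\,2})=-4\wt p^{\,2}+\frac9{8v}.
\end{gather*}
The observables $\wt p$ and $q^2-v$ decay at the same rate, whence $\cG(p)=-2(p-R)$. The drift is thus affine, and the system is quasilinear. Modulo terms of lower degree, (\ref{prod}) gives
\[
\cG(q^jp^k)=-(j+2k)q^jp^k+4v\veps^2k(k-1)q^{j+2}p^{k-2}.
\]
This action is triangular, with negative diagonal entries for $j+k\ge1$, which proves the stability assertions.

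In the canonical variables $(q,\wt p)$, the system is linear with a Hurwitz drift matrix. It therefore has a unique invariant state, which is Gaussian in these variables. By the relations above, the means and the symmetrized cross-covariance vanish, and the variances are $v$ and $9/(32v)$.

Substitute $p=\wt p+R-\veps(q^2-v)$ into $N$ and use $R\veps=1/2+2\veps^2v$. This yields
\begin{equation}\label{N}
N=\frac{R^2+v-1}2+\veps^2v^2+\frac{\veps^2}2\big(q^4-6vq^2+3v^2\big)+R\wt p+Z,
\end{equation}
where $2Z:=\wt p^{\,2}-\veps\big((q^2-v)\wt p+\wt p(q^2-v)\big)$. The quartic expression in parentheses is a Hermite polynomial with mean zero and variance $24v^4$. Hence
\[
\nu=\frac{R^2+v-1}2+\veps^2v^2+\frac9{64v}\sim\frac1{8\veps^2},\qquad\veps\to0 .
\]
The Gaussian state of the pair $(q/\sqrt v,\sqrt v\,\wt p)$ does not depend on $\veps$. Thus $\sqrt{\bE Z^2}=O(1/v+\veps\sqrt v)=o(1)$. The quartic term and $R\wt p$ in (\ref{N}) are uncorrelated, since Gaussian moments of odd order vanish. Therefore
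\[
\var(N)\sim6\veps^4v^4+\frac{9R^2}{32v}\sim\frac{45}{512\,\veps^2v}=\frac{45}{128}\,3^{-1/5}\veps^{-4/5},
\]
and $\veps^{-2}\sim8\nu$ gives (\ref{up}).
\end{proof}

Let $V_*(\nu)$ be the infimum of $\var(N)$ over all modes with $\bE N=\nu$ in invariant states of quadratically stable quasilinear systems of any dimension. Theorems~\ref{th:low} and \ref{th:up} together show that, for all sufficiently large $\nu$,
\[
c_2\,\nu^{2/5}\le V_*(\nu)\le0.65\,\nu^{2/5}.
\]

The lower bound depends on the moments being closed order by order, as in (\ref{closed}) and \cite{VP}. It fails if each moment is only required to belong to some finite closed system of ODEs. To see this, fix an integer $d\ge2$ and let $R\to\infty$. Use (\ref{plant}) with $v:=R^{(4d+2)/(2d+3)}$ and $\wt p:=p-f(q)$, where $f$ is the Taylor polynomial of degree $2d$ of $\sqrt{R^2-q^2}$ at $q=0$. The system is still linear and stable in $(q,\wt p)$, so every polynomial in $(q,p)$ lies in a finite-dimensional $\cG$-invariant space. We have
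\[
2N+1-R^2=(q^2+f^2-R^2)+(f\wt p+\wt pf)+\wt p^{\,2}.
\]
In the invariant state, the three terms have root mean squares $O(v^{d+1}R^{-2d})$, $O(R/\sqrt v)$ and $O(1/v)$, each of which is $O(R^{2/(2d+3)})$. Hence $\nu\sim R^2/2$ and $\var(N)=O(\nu^{2/(2d+3)})$, so this weaker form of closedness allows arbitrarily small positive exponents.

\end{document}
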